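\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vc}{vec}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\tG}{\vartheta_{\Gamma}}
\newcommand{\tth}{\widetilde{\vartheta}}
\newcommand{\tp}{\mathrm{t}}

\begin{document}

\title[A semidefinite bound for zero-error capacity]{A multiplicative
semidefinite bound for the zero-error capacity of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We attach to every operator system $\cl S\subseteq M_n$ a number $\tG(\cl S)$,
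the value of a semidefinite program, which bounds the unassisted Shannon
zero-error capacity of $\cl S$ from above. It never exceeds the quantum
subcomplexity of Levene, Paulsen and Todorov, the quantum Lov\'asz number of
Duan, Severini and Winter, or the Lov\'asz numbers of Boreland, Todorov and
Winter. For all $3\le k<n$ we exhibit an operator system in $M_n$ for which the
capacity and the new bound both equal $k$, while all of the earlier bounds just
named, and also the non-commutative Haemers bound, equal $n$, even after
regularisation. An unbounded gap is also typical of random operator systems
whose dimension and codimension are proportional to $n^2$. The parameter $\tG$
is multiplicative, additive and monotone, and equals $n$ on the identity channel
of $M_n$. On graphs it is the Lov\'asz number, so it is incomparable with the
Haemers bound.
\end{abstract}

\maketitle

\section{Introduction}\label{s_intro}

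Shannon \cite{shannon} observed in 1956 that the rate at which a classical
channel transmits messages without error is a parameter $\Theta(G)$ of a graph
$G$, whose edges record the inputs that the receiver may confuse. This parameter
is a limit over all block lengths and is hard to evaluate. Lov\'asz \cite{lo}
bounded it by a number $\vartheta(G)$ which is given by a semidefinite program,
and he showed that $\vartheta(G)$ is at most the least dimension $\beta(G)$ of
an orthonormal representation of $G$. Thus
\begin{equation}\label{eq_classical}
 \Theta(G)\le\vartheta(G)\le\beta(G).
\end{equation}

For a quantum channel with domain $M_n$, the role of the graph is played by an
operator system $\cl S\subseteq M_n$. Duan, Severini and Winter \cite{dsw}
extended $\vartheta$ to a multiplicative parameter $\tth$ of operator systems,
again given by a semidefinite program, and proved that
$\Theta(\cl S)\le\tth(\cl S)$. Levene, Paulsen and Todorov \cite{lpt} proved that
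$\Theta(\cl S)\le\beta(\cl S)$, where $\beta$ is the \emph{quantum
subcomplexity}, a parameter also studied by Stahlke \cite{stahlke}. They found
operator systems with $\beta(\cl S)\le k^2$ and $\tth(\cl S)\ge k^3$. The second
inequality in \eqref{eq_classical} therefore fails badly for $\tth$.

The subcomplexity bound has since been sharpened in two ways. Boreland, Todorov
and Winter \cite{btw} introduced extensions $\theta\le\hat\theta\le\beta$ of the
Lov\'asz number and showed that $\hat\theta$ bounds the capacity. Gribling and
Li \cite{gl} extended the bound of Haemers \cite{haemers} to a parameter $\cl H$
with $\Theta\le\cl H\le\beta$. To our knowledge, no semidefinite program is
available for any of these. Vrana \cite{vrana} proved that $\vartheta$ has a
multiplicative, additive and monotone extension to operator systems that takes
the value $n$ on the identity channel of $M_n$, where $\tth$ takes the value
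$n^2$. His proof is non-constructive, and no explicit such extension appears to
have been found. There are also recent multiplicative semidefinite bounds for
the capacity assisted by no-signalling correlations \cite{ll}. Like $\tth$, they
cannot fall below the entanglement-assisted capacity.

In this paper we restore the chain \eqref{eq_classical} for all quantum channels,
with a semidefinite program as its middle term. We define the \emph{transposed
Lov\'asz number} $\tG(\cl S)$ and prove, for every operator system
$\cl S\subseteq M_n$, that
\[
 \Theta(\cl S)\le\tG(\cl S)\le
 \min\bigl\{\tth(\cl S),\,\theta(\cl S),\,\hat\theta(\cl S),\,\beta(\cl S)\bigr\}
\]
(Theorem~\ref{th_main}). The parameter $\tG$ is an explicit extension of the
kind whose existence Vrana established (Theorem~\ref{th_props}).

The improvement can be of the largest possible order. For $3\le k<n$, we give an
operator system in $M_n$ with $\Theta=\tG=k$ on which $\tth$, $\theta$,
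$\hat\theta$, $\cl H$, $\beta$ and their regularisations all return the trivial
bound $n$ (Theorem~\ref{th_gap}). On the systems of \cite{lpt} mentioned above,
$\tG$ is less than $4$ for every $k$. For random operator systems with dimension
and codimension proportional to $n^2$, with high probability $\tG$ stays bounded
while the five earlier parameters grow at least as a power of $n$
(Theorem~\ref{th_random}). These gains concern quantum channels only. On graphs
$\tG$ is the Lov\'asz number, which can be larger than the bounds of
\cite{haemers} and \cite{li}.

Our program combines the constraint in the minimisation formula for $\tth$ from
\cite{dsw} with an objective function from entanglement theory. The set of
positive matrices whose partial transposes have trace norm at most one goes back
to Rains \cite{rains} and to \cite{advw}, and its support function was used by
Wang and Duan \cite{wd}. Montanaro \cite{montanaro} used the operator norm of a
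partial transpose to control tensor powers, and Wang, Xie and Duan \cite{wxd}
used partial transposes to bound the ordinary classical capacity and the
one-shot zero-error capacity. Stahlke \cite{stahlke} used the cone of matrices
with positive partial transpose in his one-shot bounds of Schrijver and Szegedy
type. The passage from a vector $x$ to $x\otimes\bar x$, which underlies several
of our proofs, comes from \cite[Theorem~11]{lo} and is also used in \cite{vrana}.

\medskip

Section~\ref{s_param} recalls the earlier parameters. Section~\ref{s_tG}
introduces $\tG$ and establishes its algebraic properties. The capacity bound and
the explicit examples are in Section~\ref{s_cap}, and random operator systems
are treated in Section~\ref{s_random}. Appendix~\ref{s_order} summarises the
position of $\tG$ among the other bounds.

\medskip

We write $M_{k,n}$ for the complex $k\times n$ matrices, $M_n=M_{n,n}$, and
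$E_{i,j}=e_ie_j^*$ for the matrix units. The transpose and the entrywise
conjugate of $A$ are $A^\tp$ and $\bar A$. The operator, trace and
Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and
inner products are linear in the first variable. A \emph{state} is a positive
(semidefinite) matrix of trace one. On $M_n\otimes M_m$, the maps $\tr_1$ and
$\tr_2$ trace out the first and the second factor, respectively. The
\emph{partial transpose} is the linear map with
$(A\otimes B)^\Gamma=A\otimes B^\tp$. It preserves hermitian matrices and
satisfies $\tr(X^\Gamma Y^\Gamma)=\tr(XY)$. For $M=(m_{i,j})$ we set
$\vc M=\sum_{i,j}m_{i,j}\,e_i\otimes e_j$, so that
$(A\otimes B)\vc M=\vc(AMB^\tp)$. Finally,
\[
 \omega_n=\vc I_n,\qquad
 \Omega_n=\omega_n\omega_n^*=\sum_{i,j=1}^nE_{i,j}\otimes E_{i,j},\qquad
 F_n=\Omega_n^\Gamma .
\]
Thus $F_n$ is the hermitian unitary exchanging the factors of
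$\bb C^n\otimes\bb C^n$.

\section{Operator system parameters}\label{s_param}

By an \emph{operator system} we mean a subspace $\cl S\subseteq M_n$ which
contains $I_n$ and is closed under adjoints. Its Hilbert--Schmidt orthogonal
complement $\cl S^\perp$ is also closed under adjoints. A \emph{quantum channel}
$\Phi\colon M_n\to M_k$ has the form $\Phi(X)=\sum_{i=1}^mA_iXA_i^*$, where the
Kraus operators $A_i\in M_{k,n}$ satisfy $\sum_iA_i^*A_i=I_n$. Its adjoint is
$\Phi^*(X)=\sum_iA_i^*XA_i$, and its non-commutative confusability graph is
$\cl S_\Phi=\spn\{A_i^*A_j\}_{i,j}$. We write $\mathfrak C(\cl S)$ for the class
of channels $\Phi$ on $M_n$, of any output dimension, with
$\cl S_\Phi\subseteq\cl S$. For a graph $G$ on $\{1,\dots,n\}$, the operator
system $\cl S_G$ is spanned by the $E_{i,j}$ with $i$ and $j$ equal or adjacent.

We shall use the following parameters of an operator system $\cl S\subseteq M_n$.

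\begin{itemize}
\item[(a)] The \emph{independence number} $\alpha(\cl S)$ is the largest $m$ for
which there are unit vectors $x_1,\dots,x_m$ with $x_px_q^*\in\cl S^\perp$ for
$p\ne q$. The \emph{Shannon zero-error capacity} is
$\Theta(\cl S)=\lim_r\alpha(\cl S^{\otimes r})^{1/r}$, and that of a channel
$\Phi$ is $\Theta(\cl S_\Phi)$ \cite{dsw}.

\item[(b)] The \emph{quantum subcomplexity} $\beta(\cl S)$ is the least $k$ such
that $\mathfrak C(\cl S)$ contains a channel into $M_k$ \cite{lpt}. The quantum
complexity $\gamma(\cl S)\ge\beta(\cl S)$ is obtained by demanding
$\cl S_\Phi=\cl S$.

\item[(c)] The Lov\'asz numbers of \cite{dsw} are
\[
 \vartheta(\cl S)=\max\{\|I+K\|: K\in\cl S^\perp,\ I+K\ge0\}
\]
and $\tth(\cl S)=\sup_m\vartheta(\cl S\otimes M_m)$.

\item[(d)] The Lov\'asz numbers of \cite{btw} are
\begin{align*}
 \theta(\cl S)&=\max\{\tr T: T\ge0,\ \Phi(T)\le I
     \text{ for all }\Phi\in\mathfrak C(\cl S)\},\\
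 \hat\theta(\cl S)&=\inf\{\|\Phi^*(\sigma)^{-1}\|:\Phi\in\mathfrak C(\cl S),\
     \sigma\text{ a state},\ \Phi^*(\sigma)\text{ invertible}\}.
\end{align*}

\item[(e)] The \emph{Haemers bound} of \cite{gl} is
\[
 \cl H(\cl S)=\min\Bigl\{\rank B: m\in\bb N,\ B=[B_{i,j}]\in M_m(\cl S),\
 \sum_{i=1}^mB_{i,i}=I_n\Bigr\}.
\]
\end{itemize}

\begin{remark}\label{r_known}
These are the facts about the above parameters that we take from the literature.

\smallskip\noindent{\bf (i)} By \cite{dsw}, $\tth$ is multiplicative for tensor
products, $\tth(\cl S_G)=\vartheta(G)$ for every graph $G$, and
\cite[Theorem~9]{dsw}
\begin{equation}\label{eq_dsw}
 \tth(\cl S)=\min\{\|\tr_1Y\|: Y\in\cl S\otimes M_n,\ Y\ge\Omega_n\}.
\end{equation}

\smallskip\noindent{\bf (ii)} We have
$\theta(\cl S)\le\hat\theta(\cl S)\le\beta(\cl S)\le n$ \cite{btw,lpt}. The
parameter $\cl H$ is submultiplicative for tensor products, and
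$\Theta\le\cl H\le\beta$ \cite{gl}.

\smallskip\noindent{\bf (iii)} For a graph $G$, the number $\vartheta(G)$ is the
maximum of $\sum_{i,j}b_{i,j}$ over the real positive matrices $(b_{i,j})$ of
trace one with $b_{i,j}=0$ for every edge $ij$ \cite[Theorem~4]{lo}.
\end{remark}

Given Kraus operators $A_1,\dots,A_m$ of a channel $\Phi\in\mathfrak C(\cl S)$,
put $B_\Phi=\sum_{i,j}A_i^*A_j\otimes E_{i,j}$. With $A=\sum_jA_j\otimes e_j^*$ we
have $B_\Phi=A^*A$ and $\Phi(I_n)=AA^*$. Hence
\begin{equation}\label{eq_B}
 0\le B_\Phi\in\cl S\otimes M_m,\qquad \tr_2B_\Phi=I_n,\qquad
 \|B_\Phi\|=\|\Phi(I_n)\|.
\end{equation}

\section{The transposed Lov\'asz number}\label{s_tG}

In this section we define the new parameter, find the dual program, and use the
two programs to determine its behaviour under the usual operations.

\begin{definition}\label{d_tG}
The \emph{transposed Lov\'asz number} of an operator system $\cl S\subseteq M_n$
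is
\[
 \tG(\cl S)=\min\bigl\{\|Z^\Gamma\|:\ Y\in\cl S\otimes M_n,\
 Z\in M_n\otimes M_n,\ \Omega_n\le Y\le Z\bigr\}.
\]
A pair $(Y,Z)$ satisfying these constraints is a \emph{primal pair} for $\cl S$,
and $\|Z^\Gamma\|$ is its \emph{value}.
\end{definition}

The primal pair $(nI,nI)$ shows that $\tG(\cl S)\le n$. The primal pairs of value
at most $n$ form a compact set, so the minimum is attained. Since
$\|Z^\Gamma\|\le t$ means $-tI\le Z^\Gamma\le tI$, this is a semidefinite
program, with four inequalities between $n^2\times n^2$ matrices.

A \emph{dual pair} for $\cl S$ is a pair $(X,R)$ of positive elements of
$M_n\otimes M_n$ such that
\[
 X-R\in\cl S^\perp\otimes M_n\qquad\text{and}\qquad\|R^\Gamma\|_1\le1 .
\]
Its \emph{value} is $\tr(X\Omega_n)$.

\begin{proposition}\label{p_dual}
The largest value of a dual pair for $\cl S$ is $\tG(\cl S)$.
\end{proposition}

\begin{proof}
For a primal pair $(Y,Z)$ and a dual pair $(X,R)$, we have
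\[
 \tr(X\Omega_n)\le\tr(XY)=\tr(RY)\le\tr(RZ)=\tr(R^\Gamma Z^\Gamma)\le\|Z^\Gamma\|.
\]
The pair $((n+1)I,(n+2)I)$ satisfies both primal inequalities strictly. By
Slater's theorem, there are $X,R\ge0$ such that $\tG(\cl S)$ is the infimum of
\[
 \|Z^\Gamma\|+\tr\bigl(X(\Omega_n-Y)\bigr)+\tr\bigl(R(Y-Z)\bigr)
\]
over all hermitian $Y\in\cl S\otimes M_n$ and $Z\in M_n\otimes M_n$. Finiteness of
the infimum over $Y$ forces $X-R\in\cl S^\perp\otimes M_n$, and finiteness of the
infimum over $Z$ forces $\|R^\Gamma\|_1\le1$. The infimum is then
$\tr(X\Omega_n)$.
\end{proof}

The next two lemmas contain the estimates on partial transposes that we need.
The first is a form of the familiar fact that the maps
$X\mapsto\tr(X)I\pm X^\tp$ are completely positive.

\begin{lemma}\label{l_trace}
If $B\in M_n\otimes M_m$ is positive, then
$\|B^\Gamma\|\le\min\{\|\tr_1B\|,\|\tr_2B\|\}$.
\end{lemma}

\begin{proof}
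Let $M\in M_{n,m}$ and $w=\vc M=(M\otimes I)\omega_m$. Then $\tr_2(ww^*)=MM^*$ and
\[
 \pm(ww^*)^\Gamma=\pm(M\otimes I)F_m(M^*\otimes I)\le MM^*\otimes I .
\]
As $B$ is a sum of matrices $ww^*$, we get $\pm B^\Gamma\le(\tr_2B)\otimes I$, and
so $\|B^\Gamma\|\le\|\tr_2B\|$. Transposing the first factor of $B$ instead of
the second gives $(B^\Gamma)^\tp$, which has the same norm as $B^\Gamma$. The
other inequality therefore follows by exchanging the factors.
\end{proof}

\begin{lemma}\label{l_W}
Let $A_i,C_i\in M_{k,n}$ for $i=1,\dots,m$, and let $W=\sum_iA_i\otimes\bar C_i$.
\begin{itemize}
\item[(i)] For $M\in M_k$, we have $W^*\vc M=\vc\bigl(\sum_iA_i^*MC_i\bigr)$.
\item[(ii)] For hermitian $Z\in M_k\otimes M_k$, we have
\[
 \pm(W^*ZW)^\Gamma\le\|Z^\Gamma\|\,
 \Bigl(\sum_iA_i^*A_i\Bigr)\otimes\Bigl(\sum_jC_j^*C_j\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $W^*=\sum_iA_i^*\otimes C_i^\tp$. For (ii), the identity
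$(C_i^\tp N\bar C_j)^\tp=C_j^*N^\tp C_i$, valid for $N\in M_k$, gives
\[
 (W^*ZW)^\Gamma=\sum_{i,j}(A_i\otimes C_j)^*\,Z^\Gamma\,(A_j\otimes C_i).
\]
Let $\xi\in\bb C^n\otimes\bb C^n$ and $\xi_{i,j}=(A_i\otimes C_j)\xi$. By the
Cauchy--Schwarz inequality,
\[
 \bigl|\langle(W^*ZW)^\Gamma\xi,\xi\rangle\bigr|
 =\Bigl|\sum_{i,j}\langle Z^\Gamma\xi_{j,i},\xi_{i,j}\rangle\Bigr|
 \le\|Z^\Gamma\|\sum_{i,j}\|\xi_{i,j}\|^2,
\]
which is the required inequality.
\end{proof}

For operator systems $\cl S\subseteq M_n$ and $\cl T\subseteq M_k$, we write
$\cl S\preceq\cl T$ if some channel $M_n\to M_k$ has Kraus operators $A_i$ with
$A_i^*\cl TA_j\subseteq\cl S$ for all $i,j$. This is the cohomomorphism preorder
of \cite{stahlke,vrana}. It holds, for instance, if $\cl T\subseteq\cl S$, or if
the two systems are unitarily equivalent.

\begin{theorem}\label{th_props}
Let $\cl S_1\subseteq M_{n_1}$ and $\cl S_2\subseteq M_{n_2}$ be operator systems.
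\begin{itemize}
\item[(i)] $\tG(\cl S_1\otimes\cl S_2)=\tG(\cl S_1)\,\tG(\cl S_2)$.
\item[(ii)] $\tG(\cl S_1\oplus\cl S_2)=\tG(\cl S_1)+\tG(\cl S_2)$.
\item[(iii)] If $\cl S_1\preceq\cl S_2$, then $\tG(\cl S_1)\le\tG(\cl S_2)$.
\item[(iv)] $\tG(\cl S_G)=\vartheta(G)$ for every graph $G$, and
$\tG(\bb CI_n)=n$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
For $i=1,2$, let $t_i=\tG(\cl S_i)>0$, and choose a primal pair $(Y_i,Z_i)$ and a
dual pair $(X_i,R_i)$ for $\cl S_i$, both of value $t_i$.

(i) Reordering the tensor factors identifies $\Omega_{n_1}\otimes\Omega_{n_2}$
with $\Omega_{n_1n_2}$. Inequalities between positive matrices may be tensored,
so $(Y_1\otimes Y_2,Z_1\otimes Z_2)$ is a primal pair for $\cl S_1\otimes\cl S_2$.
Its value is $\|Z_1^\Gamma\otimes Z_2^\Gamma\|=t_1t_2$. Next,
\[
 X_1\otimes X_2-R_1\otimes R_2=(X_1-R_1)\otimes X_2+R_1\otimes(X_2-R_2),
\]
and both $\cl S_1^\perp\otimes M_{n_2}$ and $M_{n_1}\otimes\cl S_2^\perp$ are
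orthogonal to $\cl S_1\otimes\cl S_2$. As the trace norm is multiplicative,
$(X_1\otimes X_2,R_1\otimes R_2)$ is a dual pair, also of value $t_1t_2$.

(ii) Let $n=n_1+n_2$ and $p_i=t_i/(t_1+t_2)$. We regard the spaces
$\bb C^{n_i}\otimes\bb C^{n_i}$ as orthogonal subspaces of
$\bb C^n\otimes\bb C^n$, and extend operators on them by zero. This is compatible
with partial transposition. Let $w_i$ be the copy of $\omega_{n_i}$ in the $i$-th
subspace, so that $\omega_n=w_1+w_2$. By the Cauchy--Schwarz inequality,
$\Omega_n\le p_1^{-1}w_1w_1^*+p_2^{-1}w_2w_2^*$. Hence
$(\sum_ip_i^{-1}Y_i,\sum_ip_i^{-1}Z_i)$ is a primal pair for
$\cl S_1\oplus\cl S_2$, of value $\max_it_i/p_i=t_1+t_2$.

For the reverse inequality, put $u_i=t_i^{-1/2}X_iw_i$. Then
$\langle u_i,w_i\rangle=\sqrt{t_i}$, and the Cauchy--Schwarz inequality for the
form defined by $X_i$ gives $u_iu_i^*\le X_i$. Set
\[
 u=\sum_i\sqrt{p_i}\,u_i,\qquad X=uu^*+\sum_ip_i(X_i-u_iu_i^*),\qquad
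 R=\sum_ip_iR_i .
\]
Then $X,R\ge0$, $\|R^\Gamma\|_1\le1$, and
\[
 X-R=\sum_ip_i(X_i-R_i)+\sqrt{p_1p_2}\,(u_1u_2^*+u_2u_1^*).
\]
The last term is a sum of elementary tensors whose first factors lie in the
off-diagonal blocks of $M_n$. Thus $(X,R)$ is a dual pair for
$\cl S_1\oplus\cl S_2$. Its value is at least
$|\langle u,\omega_n\rangle|^2=(\sqrt{p_1t_1}+\sqrt{p_2t_2})^2=t_1+t_2$.

(iii) Let $A_1,\dots,A_m$ be Kraus operators with
$A_i^*\cl S_2A_j\subseteq\cl S_1$, and let $W=\sum_iA_i\otimes\bar A_i$. Then
$W^*Y_2W\in\cl S_1\otimes M_{n_1}$, and $W^*\omega_{n_2}=\omega_{n_1}$ by
Lemma~\ref{l_W}~(i). Hence $(W^*Y_2W,W^*Z_2W)$ is a primal pair for $\cl S_1$.
By Lemma~\ref{l_W}~(ii), its value is at most $t_2$.

(iv) If $Y$ is optimal in \eqref{eq_dsw} for $\cl S_G$, then the primal pair
$(Y,Y)$ has value at most $\tth(\cl S_G)=\vartheta(G)$, by Lemma~\ref{l_trace}.
If $(b_{i,j})$ is optimal in Remark~\ref{r_known}~(iii), then
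\[
 X=\sum_{i,j}b_{i,j}\,E_{i,j}\otimes E_{i,j},\qquad
 R=\sum_ib_{i,i}\,E_{i,i}\otimes E_{i,i}
\]
form a dual pair of value $\vartheta(G)$. Finally, taking $G$ to be the graph
with $n$ vertices and no edges, we obtain from (iii) that
$n=\tG(\cl S_G)\le\tG(\bb CI_n)\le n$.
\end{proof}

In the terminology of \cite{vrana}, Theorem~\ref{th_props} says that $\tG$ lies
in the asymptotic spectrum of non-commutative graphs, for the unassisted
preorder, and extends the Lov\'asz number with exponent one.

\section{Applications to capacity}\label{s_cap}

We come to the main theorem. The inequality $\tG\le\beta$ already follows from
Theorem~\ref{th_props}, because $\cl S\preceq\bb CI_k$ for $k=\beta(\cl S)$. The
sharper comparison with $\theta$ uses Lemma~\ref{l_W} with two different families
$A_i$ and $C_i$.

\begin{theorem}\label{th_main}
For every operator system $\cl S\subseteq M_n$,
\[
 \alpha(\cl S)\le\Theta(\cl S)\le\tG(\cl S)\le\theta(\cl S)
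 \le\hat\theta(\cl S)\le\beta(\cl S)
 \qquad\text{and}\qquad \tG(\cl S)\le\tth(\cl S).
\]
\end{theorem}

\begin{proof}
Let $x_1,\dots,x_m$ be unit vectors with $x_px_q^*\in\cl S^\perp$ for $p\ne q$.
Put $v_p=x_p\otimes\bar x_p$ and
\[
 X=\frac1m\sum_{p,q}v_pv_q^*,\qquad R=\frac1m\sum_pv_pv_p^* .
\]
These matrices are positive, $X-R\in\cl S^\perp\otimes M_n$, and
$R^\Gamma=\frac1m\sum_px_px_p^*\otimes x_px_p^*$ is a state. Since
$\langle v_p,\omega_n\rangle=1$ for each $p$, the dual pair $(X,R)$ has value $m$.
Thus $\alpha\le\tG$. By Theorem~\ref{th_props}~(i),
$\alpha(\cl S)^r\le\alpha(\cl S^{\otimes r})\le\tG(\cl S)^r$ for every $r$, and
the first two inequalities follow.

If $Y$ is optimal in \eqref{eq_dsw}, then $(Y,Y)$ is a primal pair, and
Lemma~\ref{l_trace} gives $\tG(\cl S)\le\|Y^\Gamma\|\le\tth(\cl S)$.

By Remark~\ref{r_known}~(ii), it remains to prove that
$\tG(\cl S)\le\theta(\cl S)$. Let $\cl K$ be the convex hull of the matrices
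$\Phi^*(\sigma)$, where $\Phi\in\mathfrak C(\cl S)$ and $\sigma$ is a state. It
consists of positive contractions. For a state $\rho\in M_n$, let
\[
 h(\rho)=\sup_{T\in\cl K}\tr(\rho T)
 =\sup_{\Phi\in\mathfrak C(\cl S)}\|\Phi(\rho)\|>0 .
\]
The matrix $\rho/h(\rho)$ is feasible in the definition of $\theta(\cl S)$, so
$h(\rho)\ge1/\theta(\cl S)$. The minimax theorem, applied to the set of states
and the closure of $\cl K$, yields
\[
 \sup_{T\in\cl K}\min_\rho\tr(\rho T)=\min_\rho h(\rho)\ge1/\theta(\cl S).
\]
Fix $t>\theta(\cl S)$. There is then a finite convex combination
\[
 T=\sum_lp_l\,\Phi_l^*(\sigma_l)\ge t^{-1}I_n
\]
with $\Phi_l\in\mathfrak C(\cl S)$ and states $\sigma_l$. Let $(A_{l,i})_i$ be
Kraus operators of $\Phi_l$, and define
\[
 C_{l,i}=\sigma_l^{1/2}A_{l,i}T^{-1},\qquad
 W_l=\sum_iA_{l,i}\otimes\bar C_{l,i},\qquad Y=\sum_lp_lW_l^*W_l .
\]
Since $A_{l,i}^*A_{l,j}\in\cl S$, we have $Y\in\cl S\otimes M_n$. By
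Lemma~\ref{l_W}~(i),
\[
 w_l:=W_l^*\vc(\sigma_l^{1/2})=\vc\bigl(\Phi_l^*(\sigma_l)T^{-1}\bigr),
 \qquad\text{so}\qquad\sum_lp_lw_l=\omega_n .
\]
As $\vc(\sigma_l^{1/2})$ is a unit vector, $W_l^*W_l\ge w_lw_l^*$. Therefore
\[
 Y\ge\sum_lp_lw_lw_l^*
 =\Omega_n+\sum_lp_l(w_l-\omega_n)(w_l-\omega_n)^*\ge\Omega_n,
\]
and $(Y,Y)$ is a primal pair. Lemma~\ref{l_W}~(ii), with $Z=I$, gives
\[
 \pm Y^\Gamma\le\sum_lp_l\,I_n\otimes T^{-1}\Phi_l^*(\sigma_l)T^{-1}
 =I_n\otimes T^{-1}\le tI .
\]
Hence $\tG(\cl S)\le t$ for every $t>\theta(\cl S)$.
\end{proof}

We next determine how much can be gained, beginning with the examples of
\cite{lpt}. Let $\cl S_n\subseteq M_n$ now denote the operator system of matrices
with constant diagonal. It is proved in \cite{lpt} that
$\beta(\cl S_k\otimes\cl S_{k^2})\le k^2$ and
$\vartheta(\cl S_k\otimes\cl S_{k^2})\ge k^3$.

\begin{proposition}\label{p_Sn}
We have $\tG(\cl S_n)=2-1/n$. In particular,
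$\tG(\cl S_k\otimes\cl S_{k^2})<4$ for every $k$.
\end{proposition}

\begin{proof}
Let $P=\sum_iE_{i,i}\otimes E_{i,i}$, so that $n^{-1}\Omega_n\le P\le I$. Put
\[
 Y=I+\Omega_n-P=I+\sum_{i\ne j}E_{i,j}\otimes E_{i,j},\qquad
 Z=I+(1-n^{-1})\Omega_n .
\]
Then $(Y,Z)$ is a primal pair, of value $\|I+(1-n^{-1})F_n\|=2-1/n$.

Now let $R=n^{-2}Y$ and $X=n^{-2}(\Omega_n+(n-1)P)$. The matrix $F_n-P$ is a
hermitian contraction of trace zero, so $R^\Gamma=n^{-2}(I+F_n-P)$ is a state.
Moreover,
\[
 X-R=n^{-2}\sum_j(nE_{j,j}-I_n)\otimes E_{j,j}\in\cl S_n^\perp\otimes M_n .
\]
Thus $(X,R)$ is a dual pair, of value $n^{-2}(n^2+(n-1)n)=2-1/n$. The last
assertion follows from Theorem~\ref{th_props}~(i).
\end{proof}

To separate $\tG$ from all the parameters in (b)--(e) at once, we use operator
systems consisting of \emph{symmetric} matrices, that is, complex matrices with
$A^\tp=A$. The following lemma will handle the Haemers bound.

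\begin{lemma}\label{l_rank}
Let $U$ and $V$ be finite-dimensional vector spaces. For $i=1,\dots,m$, let
$C_i\colon U\to V^*$ and $D_i\colon U\to V$ be linear maps, and suppose that all
the bilinear forms $b_{i,j}(x,y)=(C_ix)(D_jy)$ on $U$ are symmetric. Then
$b=\sum_ib_{i,i}$ has rank at most $2\dim V$.
\end{lemma}

\begin{proof}
We use induction on $\dim V$. If every $D_j$ is zero, in particular if $V=\{0\}$,
then $b=0$. Otherwise choose $l$ with $D_l\ne0$, and let $N=\ker D_l$,
$V_0=D_lU$ and $r=\dim V_0\ge1$. For $x\in N$, $y\in U$ and any $i$, symmetry gives
\[
 (C_ix)(D_ly)=(C_iy)(D_lx)=0 .
\]
Thus each $C_i$ maps $N$ into the annihilator of $V_0$, which is $(V/V_0)^*$. The
restrictions of the $b_{i,j}$ to $N$ therefore satisfy the hypotheses with
$V/V_0$ in place of $V$. By induction, the restriction of $b$ to $N$ has rank at
most $2(\dim V-r)$. In a suitable basis, its matrix is obtained from that of $b$
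by deleting $r$ rows and $r$ columns. Hence $\rank b\le2\dim V$.
\end{proof}

\begin{proposition}\label{p_sym}
If every element of an operator system $\cl S\subseteq M_n$ is symmetric, then
$\theta(\cl S)=\hat\theta(\cl S)=\cl H(\cl S)=\beta(\cl S)=n$.
\end{proposition}

\begin{proof}
By Remark~\ref{r_known}~(ii), it suffices to show that $\theta(\cl S)\ge n$ and
$\cl H(\cl S)\ge n$.

Let $\Phi\in\mathfrak C(\cl S)$. Since $B_\Phi\in\cl S\otimes M_m$, we have
$B_\Phi^\Gamma=B_\Phi^\tp$. By \eqref{eq_B} and Lemma~\ref{l_trace},
\[
 \|\Phi(I_n)\|=\|B_\Phi\|=\|B_\Phi^\Gamma\|\le\|\tr_2B_\Phi\|=1 .
\]
So $I_n$ is feasible in the definition of $\theta(\cl S)$, and
$\theta(\cl S)\ge n$.

Let $B=[B_{i,j}]\in M_m(\cl S)$ have rank $k$, with $\sum_iB_{i,i}=I_n$. We may
write $B_{i,j}=C_i^\tp D_j$ with $C_i,D_j\in M_{k,n}$, and Lemma~\ref{l_rank} gives
$n\le2k$. Thus $\cl H(\cl S)\ge n/2$. The same argument applies to
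$\cl S^{\otimes r}\subseteq M_{n^r}$, whose elements are also symmetric. By
submultiplicativity,
\[
 \cl H(\cl S)^r\ge\cl H(\cl S^{\otimes r})\ge n^r/2,\qquad r\in\bb N .
\]
Taking $r$-th roots and letting $r\to\infty$, we obtain $\cl H(\cl S)\ge n$.
\end{proof}

For $3\le k<n$, let $\cl R_{n,k}\subseteq M_n$ be the operator system of all
symmetric matrices $(a_{i,j})$ such that
\[
 a_{i,j}=0\ \text{ for distinct }i,j\le k,\qquad\text{and}\qquad
 a_{k+1,k+1}=\dots=a_{n,n}.
\]

\begin{theorem}\label{th_gap}
Let $3\le k<n$ and $\cl R=\cl R_{n,k}$. Then
\[
 \alpha(\cl R)=\Theta(\cl R)=\tG(\cl R)=k,
\]
whereas $\pi(\cl R^{\otimes r})=n^r$ for every $r\in\bb N$ and every
$\pi\in\{\vartheta,\tth,\theta,\hat\theta,\cl H,\beta\}$.
\end{theorem}

\begin{proof}
The vectors $e_1,\dots,e_k$ show that $\alpha(\cl R)\ge k$. By
Theorem~\ref{th_main}, the first assertion will follow once we find a primal
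pair of value $k$. Consider the projections
\[
 P_1=\sum_{i\le k}E_{i,i}\otimes E_{i,i},\quad
 P_2=\sum_{i>k}E_{i,i}\otimes E_{i,i},\quad
 Q=I-\sum_{i,j\le k}E_{i,i}\otimes E_{j,j}.
\]
Note that $Q$ commutes with $F_n$ and that $P_1Q=0$. We regard $\Omega_k$ as an
element of $M_n\otimes M_n$. Let $J$ be the set of pairs $(i,j)$ with $i\ne j$ and
$\max\{i,j\}>k$, and define
\[
 Y=kP_1+Q+\sum_{(i,j)\in J}(E_{i,j}+E_{j,i})\otimes E_{i,j}.
\]
The system $\cl R$ contains $I_n$, the matrices $E_{i,i}$ with $i\le k$, and the
matrices $E_{i,j}+E_{j,i}$ with $(i,j)\in J$. Hence $Y\in\cl R\otimes M_n$. Since
\[
 \sum_{(i,j)\in J}E_{i,j}\otimes E_{i,j}=\Omega_n-\Omega_k-P_2,\qquad
 \sum_{(i,j)\in J}E_{j,i}\otimes E_{i,j}=QF_n-P_2,
\]
we have
\[
 Y-\Omega_n=(kP_1-\Omega_k)+\bigl(Q(I+F_n)-2P_2\bigr).
\]
Both summands are positive, because $k^{-1}\Omega_k$ is a subprojection of $P_1$,
and $P_2$ is a subprojection of $\frac12Q(I+F_n)$. Now put
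\[
 Z=Y+Q(I-F_n)+2P_2=kP_1+2Q+\Omega_n-\Omega_k .
\]
Then $Z\ge Y$ and $Z^\Gamma=kP_1+Q(2I+F_n)$. The primal pair $(Y,Z)$ therefore has
value $\max\{k,3\}=k$.

For $\pi\in\{\theta,\hat\theta,\cl H,\beta\}$, the second assertion is
Proposition~\ref{p_sym} applied to $\cl R^{\otimes r}$. For the other two
parameters, note first that $\tr_1Y=nI_n$. By Remark~\ref{r_known}~(i),
$\vartheta(\cl R^{\otimes r})\le\tth(\cl R^{\otimes r})\le n^r$. Let
\[
 x=e_1+\dots+e_k,\qquad y=\sqrt{n-k}\,e_n,\qquad v=x+\mathrm{i}y .
\]
If $A=(a_{i,j})\in\cl R$, then $x^\tp Ay=y^\tp Ax$, and so
\[
 v^*Av=x^\tp Ax+y^\tp Ay=\sum_{i\le k}a_{i,i}+(n-k)a_{n,n}=\tr A .
\]
It follows that $(vv^*)^{\otimes r}-I$ is orthogonal to $\cl R^{\otimes r}$. Hence
$\vartheta(\cl R^{\otimes r})\ge\|v\|^{2r}=n^r$.
\end{proof}

\begin{corollary}\label{c_ratio}
Let $n\ge4$ and $\pi\in\{\vartheta,\tth,\theta,\hat\theta,\cl H,\beta\}$. Then
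\[
 \frac n3\le\sup_{\cl S}\frac{\pi(\cl S)}{\tG(\cl S)}\le n,
\]
where $\cl S$ ranges over the operator systems in $M_n$. The ratio $n/3$ occurs,
for all six parameters at once, at a system with $\Theta(\cl S)=\tG(\cl S)$.
\end{corollary}

\begin{proof}
For the lower bound, take $\cl S=\cl R_{n,3}$. If $\pi\ne\tth$, the upper bound
holds because $\pi(\cl S)\le n$ and $\tG(\cl S)\ge1$. (For $\pi=\vartheta$, note
that the positive matrices $I+K$ in its definition have trace $n$.) Finally, if
$(Y,Z)$ is a primal pair, then \eqref{eq_dsw} gives
\[
 \tth(\cl S)\le\|\tr_1Y\|\le\|\tr_1Z\|=\|\tr_1(Z^\Gamma)\|\le n\|Z^\Gamma\|.\qedhere
\]
\end{proof}

\begin{remark}\label{r_assisted}
Any bound that remains valid under entanglement assistance, such as those of
\cite{ll}, is at least $n-k$ for a channel with confusability graph
$\cl R_{n,k}$. Indeed, let $\zeta$ be a primitive $(n-k)$-th root of unity, and
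let $\xi_p=\sum_{j>k}\zeta^{pj}e_j\otimes e_j$ for $0\le p<n-k$. The sender can
turn $\xi_0$ into any $\xi_p$ by applying a unitary to the first factor. Also
$\langle(A\otimes B)\xi_p,\xi_q\rangle$ would have to vanish for all
$A\in\cl R_{n,k}$ only with $B=I$, since the receiver holds the second factor
undisturbed. For $p\ne q$ we do have
\[
 \langle(A\otimes I)\xi_p,\xi_q\rangle=a_{n,n}\sum_{j>k}\zeta^{(p-q)j}=0 ,
\]
so one use of the channel transmits $n-k$ messages without error.
\end{remark}

\section{Random operator systems}\label{s_random}

In this section we show that large gaps do not depend on the special structure
of $\cl R_{n,k}$. Let $\mathfrak h_n$ be the real Hilbert space of hermitian
$n\times n$ matrices of trace zero. For a subspace $L\subseteq\mathfrak h_n$, we
write $L_{\bb C}$ for its complex span. A \emph{random} subspace of a given
dimension is one drawn from the orthogonally invariant probability measure. The
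next lemma is proved by the usual net argument; see \cite[Chapter~4]{vershynin}.

\begin{lemma}\label{l_random}
Let $L\subseteq\mathfrak h_n$ be a random subspace of dimension $s\ge1$. With
probability at least $1-2e^{-n^2}$, there is a hermitian
$K\in L_{\bb C}\otimes M_n$ with $\|K-\Omega_n\|\le49n^2/s$.
\end{lemma}

\begin{proof}
Let $(H_a)$ be an orthonormal basis of $\mathfrak h_n$, and let
$G=\sum_ag_aH_a$, where the $g_a$ are independent standard real Gaussians. We may
take $L$ to be the span of independent copies $G_1,\dots,G_s$ of $G$. The sum of
$H\otimes\bar H$ over an orthonormal basis of $M_n$ does not depend on the basis,
and so equals $\Omega_n$. Therefore $\bb E(G\otimes\bar G)=\Omega_n-n^{-1}I$. Put
\[
 \Delta=\sum_{l=1}^s\bigl(G_l\otimes\bar G_l-\Omega_n+n^{-1}I\bigr).
\]

Fix a unit vector $x\in\bb C^n\otimes\bb C^n$. Then
$q=\langle(G\otimes\bar G)x,x\rangle$ is a quadratic form in the $g_a$, with real
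coefficients $\tr((H_a\otimes\bar H_b)xx^*)$. By Bessel's inequality, the squares
of these coefficients have sum at most $1$. Symmetrising and diagonalising the
form, we see that $q-\bb Eq$ is distributed as $\sum_a\lambda_a(g_a^2-1)$, where
$\sum_a\lambda_a^2\le1$. For $|\mu|\le1/4$ we have
\[
 \bb Ee^{\mu(g_a^2-1)}=e^{-\mu}(1-2\mu)^{-1/2}\le e^{2\mu^2},
\]
so $\bb Ee^{\pm(q-\bb Eq)/4}\le e^{1/8}$. By independence and Markov's inequality,
\[
 \bb P\bigl(|\langle\Delta x,x\rangle|>24n^2\bigr)\le2e^{s/8-6n^2}.
\]

The unit sphere of $\bb C^n\otimes\bb C^n$ has a $\frac14$-net with at most
$9^{2n^2}$ points, and $\|\Delta\|$ is at most twice the maximum of
$|\langle\Delta x,x\rangle|$ over such a net. Since $s\le n^2$ and
$2\log9+\frac18-6<-1$, we have $\|\Delta\|\le48n^2$ with probability at least
$1-2e^{-n^2}$. On this event, $K=s^{-1}\sum_lG_l\otimes\bar G_l$ satisfies
$\|K-\Omega_n\|\le48n^2/s+1/n\le49n^2/s$.
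\end{proof}

\begin{theorem}\label{th_random}
Let $\delta>0$ and $c=49/\delta$. Let $L\subseteq\mathfrak h_n$ be a random
subspace whose dimension and codimension are both at least $\delta n^2$, and let
$\cl S=\bb CI_n+L_{\bb C}$. With probability at least $1-4e^{-n^2}$, we have
$\tG(\cl S)\le1+2c$, while
\[
 \tth(\cl S)\ge\frac nc,\qquad
 \beta(\cl S)\ge\cl H(\cl S)\ge\frac{\delta n}2,\qquad
 \hat\theta(\cl S)\ge\theta(\cl S)\ge\sqrt{\frac nc}.
\]
\end{theorem}

\begin{proof}
The orthogonal complement of $L$ in $\mathfrak h_n$ is also a random subspace,
and its complex span is $\cl S^\perp$. By Lemma~\ref{l_random}, with the stated
probability there are hermitian $K\in\cl S\otimes M_n$ and
$K'\in\cl S^\perp\otimes M_n$ with $\|K-\Omega_n\|\le c$ and
$\|K'-\Omega_n\|\le c$. Then $(K+cI,\Omega_n+2cI)$ is a primal pair, of value
$1+2c$.

Since $\Omega_n\le K'+cI$, we also have
\begin{equation}\label{eq_flat}
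 \tr(B\Omega_n)\le c\tr B\qquad\text{for all positive }B\in\cl S\otimes M_n .
\end{equation}
If $Y$ is feasible in \eqref{eq_dsw}, then
$n^2\le\tr(Y\Omega_n)\le c\tr Y\le cn\|\tr_1Y\|$. Hence $\tth(\cl S)\ge n/c$.

Let $\Phi\in\mathfrak C(\cl S)$ and $\mu=\|\Phi(I_n)\|$. By \eqref{eq_B}, there is
a unit vector $w=\vc M$, with $M\in M_{n,m}$, such that $\mu ww^*\le B_\Phi$.
Applying $\tr_2$ gives $\mu MM^*\le I_n$, so
$\|M\|_1\ge\|M\|_2^2/\|M\|\ge\sqrt\mu$. Choose a contraction $U\in M_{n,m}$ with
$\tr(MU^\tp)=\|M\|_1$, and let $B=(I\otimes U)B_\Phi(I\otimes U)^*$. This is a
positive element of $\cl S\otimes M_n$ of trace at most $n$. As
$(I\otimes U)w=\vc(MU^\tp)$, inequality \eqref{eq_flat} gives
\[
 \mu^2\le\mu\|M\|_1^2\le\tr(B\Omega_n)\le cn .
\]
Thus $(cn)^{-1/2}I_n$ is feasible in the definition of $\theta(\cl S)$, and
$\theta(\cl S)\ge\sqrt{n/c}$.

Finally, we show that the bound on $\cl H$ holds almost surely. Let
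$d=\dim\cl S^\perp$ and $k=\lfloor d/(2n)\rfloor<n$. Let $V$ be the Zariski
closure of the set $\{A-n^{-1}\tr(A)I_n:\rank A\le k\}$. It is a cone of
dimension at most $k(2n-k)\le d$ in $(\mathfrak h_n)_{\bb C}$, so $d$ generic
linear equations have no non-zero solution in $V$. In other words, there is a
non-zero polynomial $f$ on $(\mathfrak h_n)_{\bb C}^d$ such that, whenever
$f(G_1,\dots,G_d)\ne0$, the only $A\in V$ with $\tr(G_lA)=0$ for all $l$ is $0$.
The restriction of $f$ to the real form $\mathfrak h_n^d$ is a non-zero
polynomial, so its zero set is null. We may realise $\cl S^\perp$ as the complex
span of $d$ independent Gaussian elements of $\mathfrak h_n$. Hence, almost
surely, every element of $\cl S$ of rank at most $k$ is scalar, and therefore
zero. Every matrix that is feasible in the definition of $\cl H(\cl S)$ has a
non-zero block in $\cl S$, so $\cl H(\cl S)\ge k+1\ge\delta n/2$.
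\end{proof}

\begin{remark}
Zero-error capacity can be superactivated \cite{duan,cch}, so an estimate for
$\Theta(\cl S)$ need not pass to tensor products. An estimate for $\tG$ does. On
the event in Theorem~\ref{th_random}, we have
$\Theta(\cl S\otimes\cl T)\le(1+2c)\,\tG(\cl T)$ for every operator system
$\cl T$, even one chosen in terms of $\cl S$.
\end{remark}

\appendix

\section{The order among the bounds}\label{s_order}

By Theorem~\ref{th_main} and Remark~\ref{r_known}, every operator system satisfies
\[
 \Theta\le\tG\le\theta\le\hat\theta\le\beta\le\gamma,\qquad
 \tG\le\tth,\qquad \Theta\le\cl H\le\beta .
\]
The following observations delimit what is gained by $\tG$.

\begin{itemize}
\item The inequalities $\tG\le\theta$ and $\tG\le\tth$ are both strict for
$\cl R_{n,k}$, by Theorem~\ref{th_gap}.

\item The parameters $\tG$ and $\cl H$ are incomparable. We have $\tG<\cl H$ for
$\cl R_{n,k}$. If $G$ is the complement of the Schl\"afli graph, then
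$\cl H(\cl S_G)\le7$ and $\vartheta(G)=9$ \cite{haemers,gl}, so
$\cl H(\cl S_G)<\tG(\cl S_G)$ by Theorem~\ref{th_props}~(iv).

\item The bound $\tG$ is not always attained, even in $M_2$. We have
$\Theta(\cl S_2)=1$ by \cite[Appendix]{lpt}, while $\tG(\cl S_2)=3/2$ by
Proposition~\ref{p_Sn}.

\item The limit $\lim_r\vartheta(\cl S^{\otimes r})^{1/r}$ is another upper bound
for $\Theta(\cl S)$. It exceeds $\tG$ by the factor $n/k$ for $\cl R_{n,k}$. We
do not know whether it is at least $\tG(\cl S)$ for every $\cl S$.
\end{itemize}

\end{document}
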